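\documentclass[english]{article}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{A Short Proof of the Error Bounds for an Inexact Primal-Dual Algorithm in Semi-Infinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary analysis of the inexact primal-dual algorithm of Wei, Haskell, and Zhao for convex semi-infinite programming (SIP). We track one concave potential of the logarithm of the dual density, which lets us compare the dual iterates directly with point measures. Their bound on the optimality gap follows with the original constants, and without its term that is quadratic in the gradient errors. Their bound on the constraint violation is false as printed, even for exact gradients. We prove it after replacing its denominator, the bound $\rb$ on the dual mass, by the slack $\theta$ in that bound. Finally, we show that no denominator larger than $\theta$ is possible.
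\end{abstract}

\section{Introduction}

In a semi-infinite program, a finite-dimensional decision must satisfy a constraint for every index in an infinite set $\Xi$. The Lagrange multipliers are then nonnegative measures on $\Xi$. Wei, Haskell, and Zhao \cite{WHZ} pair an inexact projected gradient step for the decision with a multiplicative update of such a measure. Their main result \cite[Theorem 4.2]{WHZ} bounds the optimality gap and the constraint violation after $K$ iterations by an $\mathcal{O}(1/\sqrt{K})$ term, a regularization term, and averages of the gradient errors.

The obstacle in the analysis is that the most violated constraint corresponds to a point measure, and a point measure has infinite entropic divergence from every dual iterate. The proof in \cite{WHZ} gets around it by building and studying a regularized saddle-point problem over measures. We observe that the \emph{logarithm} of the dual density is a Lipschitz function. It can therefore be evaluated at a point, and this is all that the argument requires.

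\subsection{Related Work}

We cite \cite{WHZ} by the numbering of the arXiv version dated January 16, 2019. Our corrections refer to that version, which we have not compared with the journal version.

\textit{First-order methods for SIP}: Lin, Nadarajah, and Soheili \cite{LNS} apply mirror descent to a density over the constraints of an approximate linear program. A switching gradient method is studied in \cite{WHZ2}. The methods of \cite{YLY,TB} update the constraint index itself and assume that the constraints are concave in that index. These papers analyze other algorithms, and we know of no other proof of \cite[Theorem 4.2]{WHZ}.

\textit{Exponential weights}: Tracking the total weight is the classical way to analyze multiplicative updates \cite{FS}. The function $\Psi$ below is the convex conjugate of the prox function of \cite{WHZ} on measures of bounded mass, and such conjugates are the usual potentials in dual averaging \cite{Nesterov}. Our Taylor estimate for $\Psi$ is the counterpart of Pinsker's inequality. We took the device of shrinking a convex set toward one of its points from Blum and Kalai \cite{BK}; it also appears in \cite{Krichene} and \cite[Lemma 6.7]{WHZ}.

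\textit{Primal recovery}: Enlarging the Slater bound on the multipliers by a slack $\theta$, in order to control the violation of the averaged iterate, is an idea of Nedi\'c and Ozdaglar \cite{NO}. For finitely many constraints, the denominator $\theta$ appears in \cite[Theorem 4.2]{HY}. Restoring feasibility by mixing with a Slater point goes back to Robinson \cite{Robinson}. Our primal estimate is the standard one for projected gradient steps, with the error paired with the new iterate as in \cite{SLB}.

\subsection{Contributions}

The paper contributes the following.
\begin{enumerate}
\item We analyze the dual update with a single concave potential. The proof uses convexity, Taylor's formula in one variable, and the volume of a scaled set. It needs none of the weak-star compactness, minimax theorem, calculus of variations, strong duality, or auxiliary primal sequence used in \cite{WHZ}. A streamlined composite mirror descent argument \cite{DSST} would still need a divergence between measures, optimality conditions for the dual step, and a smoothed comparison measure. We avoid these as well.
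\item We keep the assumptions, algorithm, and parameters of \cite{WHZ}, and prove one inequality that controls the optimality gap and the constraint violation together, for every $K\geq1$. It strengthens the optimality bound of \cite{WHZ}.
\item We show that the violation bound of \cite{WHZ} cannot be proved as printed, because it is false. We prove it with the best possible denominator, and the $\mathcal{O}(1/\sqrt{K})$ rate is unaffected.
\end{enumerate}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:potential} introduces the potential and bounds the regret of the dual update. Section \ref{sec:algorithm} proves the main theorem, and Section \ref{sec:sharp} gives the counterexamples. The three supporting lemmas are proved in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} concludes.

\section{\label{sec:prelim}Preliminaries}

The data are those of \cite{WHZ}:
\begin{description}
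\item[A1] The set $\X\subset\mathbb{R}^{m}$ is compact and convex.
\item[A2] The function $f:\X\to\mathbb{R}$ is convex, differentiable, and $L_{f}$-Lipschitz.
\item[A3] The set $\Xi\subset\mathbb{R}^{d}$ is compact and convex, with nonempty interior.
\item[A4] Each function $g(\cdot,\xi):\X\to\mathbb{R}$, $\xi\in\Xi$, is convex, continuously differentiable, and $L_{g,\X}$-Lipschitz.
\item[A5] Each function $g(x,\cdot):\Xi\to\mathbb{R}$, $x\in\X$, is $L_{g,\Xi}$-Lipschitz.
\end{description}
Write $\langle\varLambda,v\rangle\triangleq\int_{\Xi}v\,d\varLambda$. The problem and its dual over finite nonnegative measures are
\[
\mathbb{P}:\ \min_{x\in\X}\{f(x):g(x,\xi)\leq0,\ \forall\xi\in\Xi\},\qquad
\mathbb{D}:\ \sup_{\varLambda\geq0}\inf_{x\in\X}\{f(x)+\langle\varLambda,g(x,\cdot)\rangle\}.
\]

\begin{assumption}\label{ass:slater}
Problem $\mathbb{P}$ has a minimizer $x^{*}$, and some $\tilde{x}\in\X$ satisfies $\alpha\triangleq-\max_{\xi\in\Xi}g(\tilde{x},\xi)>0$.
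\end{assumption}

Assumptions \textbf{A1}--\textbf{A5} and \ref{ass:slater} hold throughout. Our only use of duality is the inequality $\val(\mathbb{D})\leq f(x^{*})$, which follows by taking $x=x^{*}$ in the infimum.

\begin{center}
\begin{tabular}{ll}
\hline
Key notation & \\
\hline
$V(x)$ & the violation $\max\{0,\max_{\xi\in\Xi}g(x,\xi)\}$\\
$G_{\max}$ & a bound on $|g|$ over $\X\times\Xi$\\
$D_{\X}$ & the squared Euclidean diameter of $\X$, or any larger number\\
$D_{\Xi}$, $R_{\Xi}$ & the diameter and the inradius of $\Xi$\\
$r$ & the fraction of $\vol(\Xi)$ filled by a ball of radius $R_{\Xi}$, so $0<r\leq1$\\
$H(t,\rho)$ & $t\log(t/\rho)-t+\rho$, with $H(0,\rho)=\rho$\\
\hline
\end{tabular}
\end{center}

The notation table of \cite{WHZ} calls $D_{\X}$ the diameter, but the proofs there use it as a bound on the squared diameter. We follow the proofs. Remark \ref{rem:diam} shows that this reading is necessary.

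\section{\label{sec:potential}The Dual Potential}

We first recall the parameters and the dual update of \cite{WHZ}. We then define the potential and use it to bound the regret of this update.

\subsection{The Dual Update}

Fix $\epsilon>0$ and $\theta>0$. Put $\rb\triangleq(f(\tilde{x})-\val(\mathbb{D}))/\alpha+\theta$, choose $\rho_{0}\in(0,\rb]$, and define
\begin{gather*}
H_{\max}\triangleq\max_{0\leq t\leq\rb}H(t,\rho_{0}),\qquad
\bar{C}\triangleq\rb L_{g,\Xi}(R_{\Xi}+D_{\Xi})-\rb\log r+H_{\max},\\
\kappa\triangleq\min\Big\{\frac{\epsilon}{2\bar{C}},\ \Big(\frac{\epsilon}{2\rb d}\Big)^{2},\ \frac{\epsilon}{\rho_{0}},\ 1\Big\},\qquad
C\triangleq\bar{C}+\rb d\log(1/\kappa).
\end{gather*}
In \cite{WHZ}, $\rb$, $\kappa$, and $C$ are written $\rb(\theta)$, $\bar{\kappa}(\epsilon)$, and $C(\epsilon,\theta)$. The maximum with $\rho_{0}$ taken there in defining $C(\epsilon,\theta)$ has no effect, since $H_{\max}\geq\rho_{0}$. From $\log(1/\kappa)\leq1/\sqrt{\kappa}$ we get
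\begin{equation}\label{eq:kappaC}
\kappa C\leq\kappa\bar{C}+\rb d\sqrt{\kappa}\leq\epsilon.
\end{equation}

Let $\varLambda_{u}$ be the uniform measure on $\Xi$ of mass $\rho_{0}$. For continuous $v:\Xi\to\mathbb{R}$, set
\[
Z(v)\triangleq\int_{\Xi}e^{v}\,d\varLambda_{u},\qquad a(v)\triangleq\max\{0,\ \log(Z(v)/\rb)\}.
\]
Given a step length $\gamma>0$ and points $x_{k}\in\X$, write $g_{k}\triangleq g(x_{k},\cdot)$. The dual iterates are $\varLambda_{k}=e^{u_{k}}\varLambda_{u}$, where $u_{0}=0$ and
\begin{equation}\label{eq:dual}
w_{k}=\frac{u_{k}+\gamma g_{k}}{1+\gamma\kappa},\qquad u_{k+1}=w_{k}-a(w_{k}).
\end{equation}
This is the explicit update \cite[(5)]{WHZ} used in their algorithm, after dividing by the density of $\varLambda_{u}$ and taking logarithms. It adds $\gamma g_{k}$, contracts toward zero, and subtracts a constant if the mass exceeds $\rb$. In particular, the mass $Z(u_{k})$ of $\varLambda_{k}$ is at most $\rb$.

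\subsection{The Potential}

\begin{defn}
Fix $t\in[0,\rb]$ and $\xi\in\Xi$. For continuous $v:\Xi\to\mathbb{R}$, let
\[
\Psi(v)\triangleq\min_{a\geq0}\{Z(v-a)+\rb a\}-\rho_{0},\qquad F(v)\triangleq t\,v(\xi)-\Psi(v).
\]
\end{defn}

Since $Z(v-a)=e^{-a}Z(v)$, the minimum is attained at $a=a(v)$. Thus
\begin{equation}\label{eq:Psi}
\Psi(v)+\rho_{0}=\begin{cases}
Z(v), & Z(v)\leq\rb,\\
\rb+\rb\log(Z(v)/\rb), & Z(v)\geq\rb.
\end{cases}
\end{equation}
The expression being minimized is jointly convex in $(v,a)$, so $\Psi$ is convex. Hence the potential $F$ is concave, and $F(0)=0$ because $Z(0)=\rho_{0}\leq\rb$.

The next two lemmas say that regret against the point measure of mass $t$ at $\xi$ pushes the potential up, and that the potential stays below $C$.

\begin{lem}\label{lem:step}
For every $k\geq0$,
\[
(1+\gamma\kappa)F(u_{k+1})\geq F(u_{k})+\gamma\big(t\,g_{k}(\xi)-\langle\varLambda_{k},g_{k}\rangle\big)-\frac{\gamma^{2}}{2}\rb G_{\max}^{2}.
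\]
\end{lem}

\begin{lem}\label{lem:cap}
For every $k\geq0$, we have $F(u_{k})\leq C$.
\end{lem}

\begin{thm}\label{thm:regret}
For every $K\geq1$, $t\in[0,\rb]$, and $\xi\in\Xi$,
\[
\frac{1}{K}\sum_{k=0}^{K-1}\big(t\,g_{k}(\xi)-\langle\varLambda_{k},g_{k}\rangle\big)\leq\frac{C}{\gamma K}+\frac{\gamma}{2}\rb G_{\max}^{2}+\epsilon.
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:cap} and (\ref{eq:kappaC}), the left side in Lemma \ref{lem:step} is at most $F(u_{k+1})+\gamma\epsilon$. Sum over $k<K$, use $F(u_{0})=0$ and $F(u_{K})\leq C$, and divide by $\gamma K$.
\end{proof}

\section{\label{sec:algorithm}The Inexact Primal-Dual Algorithm}

Let $p_{k}\triangleq\nabla f(x_{k})+\int_{\Xi}\nabla_{x}g(x_{k},\cdot)\,d\varLambda_{k}$ be the gradient of the Lagrangian. The algorithm sees $p_{k}+\varepsilon_{k}$, where the error $\varepsilon_{k}\in\mathbb{R}^{m}$ is arbitrary. Its primal update \cite[(3)]{WHZ} is
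\begin{equation}\label{eq:primal}
x_{k+1}=\Pi_{\X}\big(x_{k}-\gamma(p_{k}+\varepsilon_{k})\big),
\end{equation}
where $\Pi_{\X}$ is the Euclidean projection. Put $L\triangleq L_{f}+\rb L_{g,\X}$ and $S\triangleq\rb G_{\max}^{2}+2L^{2}$.

\begin{algorithm}[H]
\caption{\label{alg}The method of Wei, Haskell, and Zhao \cite[Algorithm 1]{WHZ}}
\textbf{Input:} $K\geq1$, $x_{0}\in\X$, $\varLambda_{0}=\varLambda_{u}$, and $\gamma=\sqrt{2(C+D_{\X})/(KS)}$.

\textbf{For} $k=0,\ldots,K-2$, compute $x_{k+1}$ from (\ref{eq:primal}) and $\varLambda_{k+1}$ from (\ref{eq:dual}).

\textbf{Return:} $\bar{x}_{K}=\frac{1}{K}\sum_{k=0}^{K-1}x_{k}$.
\end{algorithm}

For the analysis we also carry out the step $k=K-1$, which does not change the output.

\begin{lem}\label{lem:primal}
For $0\leq k\leq K-1$,
\[
f(x_{k})-f(x^{*})+\langle\varLambda_{k},g_{k}\rangle\leq\frac{\|x_{k}-x^{*}\|^{2}-\|x_{k+1}-x^{*}\|^{2}}{2\gamma}+\frac{\gamma}{2}L^{2}+\sqrt{D_{\X}}\,\|\varepsilon_{k}\|.
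\]
\end{lem}

To state the error bounds, set $\mu\triangleq\sqrt{2(C+D_{\X})S}$ and
\[
E_{K}\triangleq\frac{\mu}{\sqrt{K}}+\frac{\sqrt{D_{\X}}}{K}\sum_{k=0}^{K-1}\|\varepsilon_{k}\|+\epsilon,\qquad
Q_{K}\triangleq\frac{3\gamma}{2K}\sum_{k=0}^{K-1}\|\varepsilon_{k}\|^{2}.
\]
In this notation, \cite[Theorem 4.2]{WHZ} asserts that
\begin{align}
f(\bar{x}_{K})-f(x^{*})&\leq E_{K}+Q_{K},\label{eq:printed1}\\
V(\bar{x}_{K})&\leq(E_{K}+Q_{K})/\rb.\label{eq:printed2}
\end{align}
Our main theorem implies (\ref{eq:printed1}) and gives the correct form of (\ref{eq:printed2}).

\begin{thm}\label{thm:main}
For every $\epsilon>0$, $\theta>0$, and $K\geq1$, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
f(\bar{x}_{K})-f(x^{*})+\rb\,V(\bar{x}_{K})\leq E_{K}.
\end{equation}
Consequently,
\[
f(\bar{x}_{K})-f(x^{*})\leq E_{K}\qquad\text{and}\qquad g(\bar{x}_{K},\xi)\leq E_{K}/\theta,\quad\forall\xi\in\Xi.
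\]
\end{thm}

\begin{proof}
Average Lemma \ref{lem:primal} over $k<K$ and add Theorem \ref{thm:regret}. The terms $\langle\varLambda_{k},g_{k}\rangle$ cancel. Since $f+t\,g(\cdot,\xi)$ is convex, we obtain
\[
f(\bar{x}_{K})-f(x^{*})+t\,g(\bar{x}_{K},\xi)\leq\frac{C+D_{\X}/2}{\gamma K}+\frac{\gamma}{2}\big(\rb G_{\max}^{2}+L^{2}\big)+\frac{\sqrt{D_{\X}}}{K}\sum_{k=0}^{K-1}\|\varepsilon_{k}\|+\epsilon.
\]
The first two terms on the right add up to at most $(C+D_{\X})/(\gamma K)+\gamma S/2=\mu/\sqrt{K}$. Maximizing over $t\in[0,\rb]$ and $\xi\in\Xi$ gives (\ref{eq:main}), and with it the bound on the optimality gap.

For the violation, write $V=V(\bar{x}_{K})$ and let
\[
\hat{x}\triangleq\frac{\alpha\bar{x}_{K}+V\tilde{x}}{\alpha+V}.
\]
Convexity gives $(\alpha+V)g(\hat{x},\xi)\leq\alpha V-V\alpha=0$ for every $\xi$, so $\hat{x}$ is feasible. Also $(f(\tilde{x})-f(x^{*}))/\alpha\leq\rb-\theta$, because $\val(\mathbb{D})\leq f(x^{*})$. By convexity of $f$ and (\ref{eq:main}),
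\begin{equation}\label{eq:mix}
0\leq\Big(1+\frac{V}{\alpha}\Big)\big(f(\hat{x})-f(x^{*})\big)\leq f(\bar{x}_{K})-f(x^{*})+(\rb-\theta)V\leq E_{K}-\theta V.
\end{equation}
Hence $V\leq E_{K}/\theta$.
\end{proof}

\begin{rem}
(i) By (\ref{eq:main}), the printed bound (\ref{eq:printed2}) does hold whenever $f(\bar{x}_{K})\geq f(x^{*})$. In general it holds up to the factor $\rb/\theta$, which is at most $2$ if we choose $\theta\geq(f(\tilde{x})-\val(\mathbb{D}))/\alpha$.

(ii) By (\ref{eq:mix}), the feasible point $\hat{x}$ satisfies $f(\hat{x})-f(x^{*})\leq E_{K}$. Thus both printed bounds are true with $\hat{x}$ in place of $\bar{x}_{K}$. Forming $\hat{x}$ requires the value $V(\bar{x}_{K})$.
\end{rem}

\section{\label{sec:sharp}Sharpness of the Violation Bound}

The derivation of (\ref{eq:printed2}) in \cite{WHZ} ends with a chain of four inequalities. The third discards the term $-\langle\varLambda_{\kappa}^{*},g(\bar{x}_{K},\cdot)\rangle$, where $\varLambda_{\kappa}^{*}$ is an optimal multiplier of the regularized problem. This term can be negative, and the following result shows that the step cannot be repaired.

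\begin{thm}\label{thm:sharp}
(i) Let $0<\theta<\rb$ and $\theta'>\theta$. There is a run of Algorithm \ref{alg} with these values of $\theta$ and $\rb$ for which $V(\bar{x}_{K})>(E_{K}+Q_{K})/\theta'$.

(ii) There is a run with all $\varepsilon_{k}=0$ for which (\ref{eq:printed2}) fails.
\end{thm}

\begin{proof}
For $\sigma>0$ and $0<\alpha<1$, take
\[
\X=[-\alpha,1-\alpha],\qquad\Xi=[0,1],\qquad f(x)=-\sigma x,\qquad g(x,\xi)=x,
\]
with $\tilde{x}=-\alpha$ and $x_{0}=1-\alpha$. Use $D_{\X}=G_{\max}=L_{g,\X}=L_{g,\Xi}=1$ and $L_{f}=\sigma$. Here $x^{*}=0$. Any measure of mass $\sigma$ makes the Lagrangian vanish identically, so $\val(\mathbb{D})=0$ and $\rb=\sigma+\theta$. Therefore $p_{k}=Z(u_{k})-\sigma\leq\theta$ for all $k$.

(i) Choose $\sigma=\rb-\theta$ and $\varepsilon_{k}=-\theta$. Then $p_{k}+\varepsilon_{k}\leq0$, so every iterate equals $1-\alpha$, and $V(\bar{x}_{K})=1-\alpha$. On the other hand, $E_{K}+Q_{K}\to\theta+\epsilon$ as $K\to\infty$. Fix $\alpha$ and $\epsilon$ so small that $\theta+\epsilon<(1-\alpha)\theta'$, and take $K$ large.

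(ii) Choose $\sigma=\rho_{0}=1$, $\alpha=\epsilon=1/4$, $\theta=1/K$, and $\varepsilon_{k}=0$. Then $x_{k+1}\geq x_{k}-\gamma/K$, so $V(\bar{x}_{K})\geq3/4-\gamma$. Since $\rb\in[1,2]$, the quantities $\bar{C}$, $1/\kappa$, $C$, $\mu$, and $\gamma\sqrt{K}$ stay bounded as $K\to\infty$. The left side of (\ref{eq:printed2}) therefore tends to $3/4$, while the right side tends to $1/4$.
\end{proof}

\begin{rem}\label{rem:diam}
The examples above have diameter one, so they apply under either reading of $D_{\X}$. If $D_{\X}$ were the diameter itself, then (\ref{eq:printed1}) would fail too. Take $\X=[0,4]$, $f(x)=x$, $g\equiv-1$, $x_{0}=4$, $\epsilon=1$, and $\varepsilon_{k}=-1$. The iterates never move and the optimality gap is $4$, whereas $E_{K}+Q_{K}$ would tend to $3$.
\end{rem}

\section{\label{sec:proofs}Proofs of Supporting Results}

Subsection \ref{subsec:dualproofs} proves the two lemmas on the potential, and Subsection \ref{subsec:primalproof} treats the primal step.

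\subsection{\label{subsec:dualproofs}The Potential}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We follow the three operations in (\ref{eq:dual}) in reverse order. By the definition of $\Psi$ and (\ref{eq:Psi}), we have $\Psi(w_{k})=\Psi(u_{k+1})+\rb\,a(w_{k})$. Therefore
\[
F(u_{k+1})=F(w_{k})+(\rb-t)\,a(w_{k})\geq F(w_{k}).
\]
Since $F$ is concave and $F(0)=0$,
\[
(1+\gamma\kappa)F(w_{k})\geq F(u_{k}+\gamma g_{k}).
\]
It remains to show that
\begin{equation}\label{eq:taylor}
\Psi(u_{k}+\gamma g_{k})\leq\Psi(u_{k})+\gamma\langle\varLambda_{k},g_{k}\rangle+\frac{\gamma^{2}}{2}\rb G_{\max}^{2}.
\end{equation}
We may assume $g_{k}\not\equiv0$. Let $z(s)\triangleq Z(u_{k}+sg_{k})$ and $h(s)\triangleq\Psi(u_{k}+sg_{k})$. Differentiating under the integral gives $0<z''\leq G_{\max}^{2}z$. In particular, $z(s)=\rb$ for at most two values of $s$. By (\ref{eq:Psi}), $h$ has the continuous derivative $h'=\min\{1,\rb/z\}\,z'$. Away from those two values,
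\[
h''\leq\min\{1,\rb/z\}\,z''\leq\rb G_{\max}^{2}.
\]
Since $z(0)\leq\rb$, we have $h'(0)=z'(0)=\langle\varLambda_{k},g_{k}\rangle$. Integrating twice gives (\ref{eq:taylor}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
Each $u_{k}$ is $(L_{g,\Xi}/\kappa)$-Lipschitz. This follows from (\ref{eq:dual}) by induction, because $(1/\kappa+\gamma)/(1+\gamma\kappa)=1/\kappa$. Hence $u_{k}\geq u_{k}(\xi)-L_{g,\Xi}D_{\Xi}$ on the set $(1-\kappa)\xi+\kappa\Xi$. This set lies in $\Xi$ and has $\varLambda_{u}$-measure $\rho_{0}\kappa^{d}$. Thus
\[
Z(u_{k})\geq\rho_{0}e^{y},\qquad\text{where }y\triangleq u_{k}(\xi)-A\text{ and }A\triangleq L_{g,\Xi}D_{\Xi}+d\log(1/\kappa).
\]
The supremum of $ty-\rho_{0}e^{y}+\rho_{0}$ over $y\in\mathbb{R}$ is $H(t,\rho_{0})$. Using $\Psi(u_{k})=Z(u_{k})-\rho_{0}$, we conclude that
\[
F(u_{k})\leq tA+\big(ty-\rho_{0}e^{y}+\rho_{0}\big)\leq\rb A+H_{\max}\leq C.\qedhere
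\]
\end{proof}

\subsection{\label{subsec:primalproof}The Primal Step}

\begin{proof}[Proof of Lemma \ref{lem:primal}]
The function $f(x)+\langle\varLambda_{k},g(x,\cdot)\rangle$ is convex and $L$-Lipschitz on $\X$, its gradient at $x_{k}$ is $p_{k}$, and its value at $x^{*}$ is at most $f(x^{*})$. The left side of the lemma is therefore at most
\[
\langle p_{k},x_{k}-x^{*}\rangle\leq L\|x_{k}-x_{k+1}\|+\langle p_{k}+\varepsilon_{k},x_{k+1}-x^{*}\rangle+\sqrt{D_{\X}}\,\|\varepsilon_{k}\|.
\]
Since $x_{k+1}$ is the projection in (\ref{eq:primal}),
\begin{align*}
2\gamma\langle p_{k}+\varepsilon_{k},x_{k+1}-x^{*}\rangle&\leq2\langle x_{k}-x_{k+1},x_{k+1}-x^{*}\rangle\\
&=\|x_{k}-x^{*}\|^{2}-\|x_{k+1}-x^{*}\|^{2}-\|x_{k}-x_{k+1}\|^{2}.
\end{align*}
Combine the two displays and apply $Ls-s^{2}/(2\gamma)\leq\gamma L^{2}/2$ with $s=\|x_{k}-x_{k+1}\|$.
\end{proof}

\section{\label{sec:conclusion}Conclusion}

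The general error bounds for the algorithm of \cite{WHZ} follow from a lower bound on the growth of one potential, an upper bound on its value, and the usual projection inequality. The argument removes the quadratic error term and identifies $\theta$ as the correct denominator in the violation bound.

We have not revisited the Monte Carlo sample size estimates of \cite[Section 5]{WHZ}. The violation bound stated there is deduced from (\ref{eq:printed2}), so that deduction also needs $\theta$ in place of $\rb$.

\end{document}
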